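# Local stability and stabilization of semilinear single-track vehicle models with fast tire friction dynamics via variation of constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-track vehicle models with distributed tire friction couple an ordinary differential equation (ODE) for the chassis with a hyperbolic partial differential equation (PDE) for the tires. Romano, Aamo, Krstić, Åslund, and Frisk proved that an equilibrium of such a model is locally exponentially stable, uniformly for small values of the tire time constant. Their hypotheses are dissipative and Lipschitz friction dynamics, regular steady-state tire maps, and a Hurwitz linearization of the quasi-static model. This paper gives a simpler proof under the same hypotheses. Adding the impulse stored in the tires to the chassis state cancels the tire deflection from the right-hand side of the ODE to first order. One variation-of-constants estimate, used twice, then completes the argument. No Lyapunov function, boundary layer equation, or density argument is needed. The proof yields every decay rate below that of the linearized quasi-static model, and also covers linear state feedback.

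*Keywords:* Vehicle dynamics; distributed friction; ODE-PDE systems; singular perturbations; mild solutions

## 1 Introduction

Vehicle controllers are usually designed on models in which the tire forces depend instantaneously on the slip angles (Pacejka 2012; Guiggiani 2023). Real tires respond only after their contact patches have deformed, and at low speeds this memory can excite oscillations (Takács and Stépán 2013). Accounting for it leads to the semilinear ODE-PDE models of Romano et al. (2026b).

The two descriptions were connected by Romano et al. (2026a, Theorem 3.1). Under the dissipativity and regularity assumptions recalled in Section 2, they showed that a Hurwitz linearization of the quasi-static model implies local exponential stability of the full one whenever the tire time constant $\tau_z$ is small. Their proof subtracts from the tire state a quasi-static profile that moves with the chassis, and derives a PDE for the difference by differentiating this profile. It then estimates two Lyapunov functions, absorbs the cross terms and the cubic terms, and passes from regular to mild solutions by density.

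For linear systems, other approaches are available. Slow ODEs coupled with fast transport equations were treated with Lyapunov functionals by Tang and Mazanti (2017), and spectrally by Arias, Marx, and Mazanti (2023). The works closest in method to this one are Marx and Cerpa (2024) and Marx (2024), which correct the *slow* variable by a small linear functional of the fast one. That correction comes from the forwarding method (Mazenc and Praly 1996), and the same functional appears at leading order in the transformation of Chang (1972); see Kokotović, Khalil, and O'Reilly (1999, Chapter 2). Both works insert the corrected variable into a Lyapunov functional whose coercivity constant vanishes with the small parameter. The theorem considered here is nonlinear and requires constants that do not degenerate.

The present paper borrows the corrected variable and dispenses with the functional. In the vehicle model, every nonlinear term involving the deviation of the tire state carries a factor that vanishes with the deviation of the chassis state. Consequently, the derivative of the corrected variable equals the linearized quasi-static vector field, up to a higher-order remainder independent of $\tau_z$. This holds directly for mild solutions. What remains is the weighted supremum estimate familiar from the proof of stability by linear approximation (Henry 1981, Section 5.1). The only outside results used are the Fredholm alternative and three textbook facts on semigroups, each stated where it is needed.

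Section 2 presents the model, the assumptions, and local well-posedness. Section 3 proves the stability theorem, Section 4 deduces its feedback counterpart, and Section 5 concludes.

### Notation

Let $H \triangleq L^2((0,1);\mathbb{R}^2)$, with inner product $\langle\cdot,\cdot\rangle$. Vectors of $\mathbb{R}^2$ are identified with constant functions in $H$. According to its argument, $\|\cdot\|$ is the Euclidean norm, the norm of $H$, or an operator norm, and $\|\cdot\|_\infty$ is the supremum over $\xi\in[0,1]$. The state space $\mathcal{X}\triangleq\mathbb{R}^2\times H$ has norm $\|(Z,\zeta)\|_{\mathcal X}^2\triangleq\|Z\|^2+\|\zeta\|^2$.

## 2 Model description and preliminaries

The model and the three assumptions in this section are those of Romano et al. (2026a).

### 2.1 Model description

Let $X(t)\in\mathbb{R}^2$ collect the sideslip angle and the yaw rate, $z(\xi,t)\in\mathbb{R}^2$ the bristle deflections at position $\xi\in(0,1)$ of the two contact patches, and $U(t)\in\mathbb{R}^2$ the steering angles. With the slip angles $\alpha\triangleq A_2X+G_2U$, the dynamics are

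$$\dot X=A_1X+G_1\bigl[\mathscr K_1z+\Sigma(\alpha)\mathscr K_2z+h_1(\alpha)\bigr],\tag{1a}$$

$$\tau_z\,\partial_tz+\Lambda\,\partial_\xi z=\Sigma(\alpha)(z+\mathscr K_3z)+\mathscr K_4z+h_2(\alpha),\qquad z(0,t)=0.\tag{1b}$$

All matrices are real and $2\times2$, $\Lambda$ is symmetric positive definite, and the matrix function $\Sigma$ and the vector functions $h_1,h_2$ are continuous on $\mathbb{R}^2$. The nonlocal terms are

$$\mathscr K_i\zeta\triangleq\int_0^1K_i(\xi)\zeta(\xi)\,\mathrm d\xi\quad(i=1,2,3),\qquad \mathscr K_4\zeta\triangleq\int_0^1K_4(\xi)\zeta(\xi)\,\mathrm d\xi+K_5\zeta(1),$$

with continuous kernels $K_1,\dots,K_4$. This form includes tires with a rigid or a flexible carcass.

The parameter $\tau_z>0$ is a contact length divided by the longitudinal speed. As in the original theorem, it is varied with all the other data in (1) held fixed.

### 2.2 Assumptions and preliminaries

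#### 2.2.1 Structural assumptions

On the domain $\mathscr D\triangleq\{\zeta\in H^1((0,1);\mathbb{R}^2):\zeta(0)=0\}$, define

$$\mathscr A\zeta\triangleq-\Lambda\,\partial_\xi\zeta+\mathscr K_4\zeta,\qquad \mathscr A_\Sigma(y)\triangleq\mathscr A+\Sigma(y)(I+\mathscr K_3),\quad y\in\mathbb{R}^2.$$

**Assumption 2.1** (Strict dissipativity). There are $\omega>0$ and a continuous, diagonal, positive definite matrix function $\mathscr Q$ on $[0,1]$ such that $\langle\mathscr A\zeta,\mathscr Q\zeta\rangle\le-\omega\|\zeta\|^2$ for all $\zeta\in\mathscr D$.

**Assumption 2.2** (Dissipativity and Lipschitz continuity). The function $\Sigma$ is globally Lipschitz, and $\langle\Sigma(y)(I+\mathscr K_3)\zeta,\mathscr Q\zeta\rangle\le0$ for all $y\in\mathbb{R}^2$ and $\zeta\in H$.

The following consequence is also used by Romano et al. (2026a). A proof is included to keep the paper self-contained.

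**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, there are $\kappa\ge1$ and $\nu>0$ such that each $\mathscr A_\Sigma(y)$ has a bounded inverse and generates a $C_0$-semigroup $S_y$ on $H$ with $\|S_y(t)\|\le\kappa\mathrm e^{-\nu t}$.*

*Proof.* Adding the two dissipativity inequalities gives

$$\langle\mathscr A_\Sigma(y)\zeta,\mathscr Q\zeta\rangle\le-\nu\langle\zeta,\mathscr Q\zeta\rangle,\qquad\zeta\in\mathscr D,\quad\nu\triangleq\omega/\|\mathscr Q\|_\infty.\tag{2}$$

The operator $(J\zeta)(\xi)\triangleq-\Lambda^{-1}\int_0^\xi\zeta$ is a bijection from $H$ onto $\mathscr D$, bounded into $H^1$ and hence compact on $H$. Thus

$$\mathscr A_\Sigma(y)J=I+\mathscr K_4J+\Sigma(y)(I+\mathscr K_3)J$$

is a compact perturbation of the identity, because $\mathscr K_4J$ is bounded and has finite rank. It is injective by (2), and therefore invertible by the Fredholm alternative. So $\mathscr A_\Sigma(y)$ has the bounded inverse $J(\mathscr A_\Sigma(y)J)^{-1}$.

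By the Lumer–Phillips theorem (Pazy 1983, Theorem 1.4.3), a densely defined dissipative operator $\mathscr G$ generates a contraction semigroup if $\lambda I-\mathscr G$ is onto for some $\lambda>0$. Apply this with $\mathscr G=\mathscr A_\Sigma(y)+\nu I$ and $\lambda=\nu$, in the equivalent inner product $\langle\cdot,\mathscr Q\,\cdot\rangle$. ∎

The case $\Sigma=0$ shows that $\mathscr A$ is itself a generator. The lemma also defines the steady-state deflection and force at slip $y$:

$$\hat z(\cdot,y)\triangleq-\mathscr A_\Sigma(y)^{-1}h_2(y),\qquad \hat F(y)\triangleq\bigl[\mathscr K_1+\Sigma(y)\mathscr K_2\bigr]\hat z(\cdot,y)+h_1(y).\tag{3}$$

**Assumption 2.3.** The functions $\hat z$ and $\hat F$ are of class $C^1$, and there is a constant $M_{\hat z}$ with $\|\partial_y\hat z(\cdot,y)\|_\infty\le M_{\hat z}$ for all $y\in\mathbb{R}^2$.

A pair $(X^\star,U^\star)$ is an *equilibrium* if $A_1X^\star+G_1\hat F(\alpha^\star)=0$, where $\alpha^\star\triangleq A_2X^\star+G_2U^\star$. Its tire state is $z^\star\triangleq\hat z(\cdot,\alpha^\star)$. The linearization of the quasi-static model $\dot X=A_1X+G_1\hat F(\alpha)$ at this point has state matrix

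$$\tilde A_1\triangleq A_1+G_1\tilde CA_2,$$

where $\tilde C$, the Jacobian of $\hat F$ at $\alpha^\star$, contains the generalized cornering stiffnesses.

#### 2.2.2 Mild solutions

Let $\mathscr G$ generate a $C_0$-semigroup $E$, and let $u$ and $g$ be continuous on $[0,T]$. The variation-of-constants formula

$$u(t)=E(t)u(0)+\int_0^tE(t-s)g(s)\,\mathrm ds\tag{4}$$

holds on $[0,T]$ if and only if, for every $t\in[0,T]$, the integral $\int_0^tu$ lies in the domain of $\mathscr G$ and

$$u(t)=u(0)+\mathscr G\int_0^tu(s)\,\mathrm ds+\int_0^tg(s)\,\mathrm ds\tag{5}$$

(Arendt et al. 2011, Proposition 3.1.16). A *mild solution* of $\dot u=\mathscr Gu+N(u)$ is such a function with $g=N(u)$. By (5), this notion is unaffected by moving bounded linear terms between $\mathscr G$ and $N$, or by shifting $u$ by an element of the domain of $\mathscr G$. For (1), take $\mathscr G=\operatorname{diag}(0,\mathscr A/\tau_z)$.

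**Lemma 2.2.** *Under Assumptions 2.1–2.3, for each $\tau_z>0$, constant input, and initial state in $\mathcal X$, system (1) has a unique maximal mild solution in $C^0([0,t_{\max});\mathcal X)$. If this solution is bounded, then $t_{\max}=\infty$.*

*Proof.* These conclusions hold for any equation $\dot u=\mathscr Gu+N(u)$ with $N$ Lipschitz on bounded sets (Pazy 1983, Theorem 6.1.4). It therefore suffices to check this property for $h_1$ and $h_2$. By Assumption 2.3, $y\mapsto\hat z(\cdot,y)$ is Lipschitz in $\|\cdot\|_\infty$. The claim for $h_1$ then follows from the second formula in (3). For $h_2$, integrate $h_2(y)=-\mathscr A_\Sigma(y)\hat z$ over $\xi$ to obtain

$$h_2(y)=\Lambda\hat z(1,y)-\mathscr K_4\hat z-\Sigma(y)\Bigl[\int_0^1\hat z\,\mathrm d\xi+\mathscr K_3\hat z\Bigr],$$

in which every term is Lipschitz on bounded sets. ∎

## 3 Stability

In this section, Assumptions 2.1–2.3 hold, $(X^\star,U^\star)$ is an equilibrium, and $U(t)=U^\star$. Section 3.1 removes the tire deflection from the ODE to first order, and Section 3.2 deduces exponential decay.

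### 3.1 Reduction via a corrected ODE state

Set $x\triangleq X-X^\star$ and $w\triangleq z-z^\star$, and write $\Delta\varphi\triangleq\varphi(\alpha^\star+A_2x)-\varphi(\alpha^\star)$ for $\varphi\in\{\Sigma,h_1,h_2\}$. Subtracting the equilibrium equations from (1) gives

$$\dot x=\mathscr Cw+g_1(x,w),\qquad\tau_z\dot w=\mathscr A_\star w+g_2(x,w),\tag{6}$$

where $\mathscr A_\star\triangleq\mathscr A_\Sigma(\alpha^\star)$, $\mathscr C\triangleq G_1[\mathscr K_1+\Sigma(\alpha^\star)\mathscr K_2]$, and

$$\begin{aligned}g_1(x,w)&\triangleq A_1x+G_1\bigl[\Delta\Sigma\,\mathscr K_2(z^\star+w)+\Delta h_1\bigr],\\ g_2(x,w)&\triangleq\Delta\Sigma\,(I+\mathscr K_3)(z^\star+w)+\Delta h_2.\end{aligned}$$

In these variables, the quasi-static deflection is

$$\hat w(x)\triangleq\hat z(\cdot,\alpha^\star+A_2x)-z^\star\in\mathscr D,\qquad\|\hat w(x)\|\le M_{\hat z}\|A_2\|\,\|x\|.\tag{7}$$

To cancel the term $\mathscr Cw$ in (6), introduce the bounded operator $\mathscr P:H\to\mathbb{R}^2$ and the corrected state $p$ by

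$$\mathscr P\triangleq-\mathscr C\mathscr A_\star^{-1},\qquad p\triangleq x+\tau_z\mathscr Pw.$$

**Lemma 3.1.** *Along every mild solution, $p$ is continuously differentiable. For each $\epsilon>0$, there is $\rho\in(0,1]$, independent of $\tau_z$, such that*

$$\|\dot p-\tilde A_1x\|\le\epsilon\|x\|\qquad\text{whenever }\|(x,w)\|_{\mathcal X}\le\rho.$$

*Proof.* Write both equations of (6) in the integrated form (5), apply $\mathscr P$ to the second, and add. Since $\mathscr P\mathscr A_\star=-\mathscr C$ on $\mathscr D$, the terms containing $\int_0^tw$ cancel. What is left has a continuous integrand, so

$$\dot p=\Phi(x,w)\triangleq g_1(x,w)+\mathscr Pg_2(x,w).$$

The function $\Phi$ does not depend on $\tau_z$.

At $w=\hat w(x)$, the right-hand side of the second equation in (6) vanishes by (3), so that $\mathscr Pg_2(x,\hat w(x))=\mathscr C\hat w(x)$. Hence $\Phi$ coincides there with the right-hand side of the first equation:

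$$\Phi(x,\hat w(x))=A_1(X^\star+x)+G_1\hat F(\alpha^\star+A_2x)=\tilde A_1x+o(\|x\|).$$

For general $w$, the formulas for $g_1$ and $g_2$ give

$$\Phi(x,w)-\Phi(x,\hat w(x))=\bigl[G_1\Delta\Sigma\,\mathscr K_2+\mathscr P\,\Delta\Sigma\,(I+\mathscr K_3)\bigr]\bigl(w-\hat w(x)\bigr).$$

This too is $o(\|x\|)$ as $(x,w)\to0$, because $\Delta\Sigma=O(\|x\|)$ and $w-\hat w(x)\to0$ by (7). ∎

**Remark 1.** Since $\tau_z\mathscr Pw=\int_0^\infty\mathscr CS_{\alpha^\star}(t/\tau_z)w\,\mathrm dt$, the correction is $G_1$ times the impulse that the excess deflection $w$ would deliver if it relaxed at the constant slip $\alpha^\star$.

### 3.2 Stability analysis for sufficiently small $\tau_z$

Suppose that $\tilde A_1$ is Hurwitz, and let $-\sigma_0<0$ be the largest real part of its eigenvalues. Fix $0<\sigma<a<\sigma_0$, and enlarge $\kappa$ so that also $\|\mathrm e^{\tilde A_1t}\|\le\kappa\mathrm e^{-at}$ for $t\ge0$. For a continuous function $u$ on $[0,T]$, put

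$$[u]_T\triangleq\max_{0\le t\le T}\mathrm e^{\sigma t}\|u(t)\|.$$

If $\|E(t)\|\le\kappa\mathrm e^{-bt}$ with $b>\sigma$, then multiplying (4) by $\mathrm e^{\sigma t}$ and taking norms yields

$$[u]_T\le\kappa\|u(0)\|+\frac{\kappa}{b-\sigma}[g]_T.\tag{8}$$

Let $\epsilon>0$, to be chosen below, and take $\rho$ from Lemma 3.1. Let $\tau_z\le\nu/(2\sigma)$, and consider a mild solution with $\|(x,w)\|_{\mathcal X}\le\rho$ on $[0,T]$. The constants $c_1,c_2>0$ that follow are independent of $\epsilon$, $\tau_z$, $T$, and the solution.

*The PDE state.* Since $\Sigma$ and $h_2$ are Lipschitz on bounded sets, there is $L$ such that $\|g_2(x,w)\|\le L\|x\|$ on the unit ball of $\mathcal X$. Apply (8) to $w$, with $E(t)=S_{\alpha^\star}(t/\tau_z)$, $b=\nu/\tau_z$, and $g=g_2/\tau_z$:

$$[w]_T\le\kappa\|w(0)\|+\frac{\kappa L}{\nu-\sigma\tau_z}[x]_T\le c_1\bigl(\|w(0)\|+[x]_T\bigr).\tag{9}$$

*The ODE state.* By Lemma 3.1, $\dot p=\tilde A_1p+g$ with $\|g\|\le\epsilon\|x\|+\tau_z\|\tilde A_1\mathscr P\|\,\|w\|$. Apply (8) to $p$, with $E(t)=\mathrm e^{\tilde A_1t}$ and $b=a$. Replacing $p$ by $x$ in $[p]_T$ or in $\|p(0)\|$ changes these quantities by at most $\tau_z\|\mathscr P\|[w]_T$. Therefore

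$$[x]_T\le c_2\bigl(\|x(0)\|+\tau_z[w]_T+\epsilon[x]_T\bigr).\tag{10}$$

Now choose

$$\epsilon\triangleq\frac1{4c_2},\qquad\tau_z^*\triangleq\min\Bigl\{\frac{\nu}{2\sigma},\frac1{4c_1c_2}\Bigr\}.$$

For $\tau_z<\tau_z^*$, inserting (9) into (10) gives

$$[x]_T\le c_2\|x(0)\|+\tfrac14\|w(0)\|+\tfrac12[x]_T.$$

This bounds $[x]_T$ by the initial data, and (9) then bounds $[w]_T$. Thus, for some $B\ge1$ depending only on $c_1$ and $c_2$,

$$\|(x(t),w(t))\|_{\mathcal X}\le B\mathrm e^{-\sigma t}\|(x(0),w(0))\|_{\mathcal X},\qquad0\le t\le T.\tag{11}$$

The theorem is stated, like the original, in terms of the deviation $z_\delta(\cdot,t)\triangleq z(\cdot,t)-\hat z(\cdot,\alpha(t))$ from the quasi-static profile.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, let $(X^\star,U^\star)$ be an equilibrium at which $\tilde A_1$ is Hurwitz, and let $\sigma\in(0,\sigma_0)$. There are $\tau_z^*,r_0,\beta>0$ with the following property. For every $\tau_z\in(0,\tau_z^*)$ and every initial state in $\mathcal X$ with $\|(X(0)-X^\star,z_\delta(\cdot,0))\|_{\mathcal X}<r_0$, system (1) with $U(t)=U^\star$ has a unique mild solution $(X,z)\in C^0([0,\infty);\mathcal X)$, and*

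$$\|(X(t)-X^\star,z_\delta(\cdot,t))\|_{\mathcal X}\le\beta\mathrm e^{-\sigma t}\|(X(0)-X^\star,z_\delta(\cdot,0))\|_{\mathcal X},\qquad t\ge0.\tag{12}$$

*Proof.* Since $z_\delta=w-\hat w(x)$, (7) shows that each of $\|(x,w)\|_{\mathcal X}$ and $\|(x,z_\delta)\|_{\mathcal X}$ is at most $m\triangleq1+M_{\hat z}\|A_2\|$ times the other. Take $r_0\triangleq\rho/(mB)$, so that $B\|(x(0),w(0))\|_{\mathcal X}<\rho$.

Along the maximal solution of Lemma 2.2, $\|(x,w)\|_{\mathcal X}$ starts below $\rho$. If it first reached $\rho$ at a time $T<t_{\max}$, then (11) at $t=T$ would give $\rho<\rho$. The solution therefore stays in the ball of radius $\rho$. Hence $t_{\max}=\infty$ and (11) holds for every $T$, which gives (12) with $\beta\triangleq m^2B$. ∎

**Remark 2.** Romano et al. (2026a, Theorem 3.1) describe the admissible initial states by $V(0)<r_\tau$, where $V=\frac12x^{\mathrm T}Qx+\frac12\langle z_\delta,\mathscr Qz_\delta\rangle$ and $Q$ is a positive definite matrix independent of $\tau_z$. Since $V\ge v\|(x,z_\delta)\|_{\mathcal X}^2$ for a fixed $v>0$, their statement follows with $r_\tau=vr_0^2$. Theorem 3.1 adds that the rate $\sigma$ can be prescribed anywhere in $(0,\sigma_0)$, with $\tau_z^*$, $r_0$, and $\beta$ depending on that choice.

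## 4 Stabilization

Linear state feedback leaves the form of (1) unchanged. The stabilization result of Romano et al. (2026a, Theorem 4.1) is therefore a special case of Theorem 3.1. Let $\tilde G_1\triangleq G_1\tilde CG_2$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, let $(X^\star,U^\star)$ be an equilibrium, and let $F$ be a gain for which $\tilde A_1+\tilde G_1F$ is Hurwitz. Then the conclusions of Theorem 3.1 hold for (1) under the control law $U=U^\star+F(X-X^\star)$, with $\sigma_0$ computed from $\tilde A_1+\tilde G_1F$.*

*Proof.* In closed loop,

$$\alpha=(A_2+G_2F)X+G_2(U^\star-FX^\star).$$

This is system (1) with $A_2+G_2F$ in place of $A_2$ and with the constant input $U^\star-FX^\star$. The substitution does not affect the assumptions, $\alpha^\star$, or $z_\delta$, and it turns $\tilde A_1$ into $\tilde A_1+\tilde G_1F$. Theorem 3.1 applies. ∎

A suitable gain exists whenever the pair $(\tilde A_1,\tilde G_1)$ is stabilizable.

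## 5 Conclusions

Under Assumptions 2.1–2.3 and a Hurwitz condition on the quasi-static model, local exponential stability for small $\tau_z$ was obtained from one cancellation (Lemma 3.1) and two applications of the estimate (8). The tire state is measured from a fixed equilibrium profile, so the quasi-static profile is never differentiated along trajectories, and every step is valid for mild solutions. The radius, overshoot, and decay rate are uniform in $\tau_z\in(0,\tau_z^*)$, both in open loop and under linear state feedback.
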